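# The Optimal Rate of Few-Round Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In few-round learning, a service provider prepares in advance so that a new group of $K$ clients can train a global model in only $R$ rounds of federated learning (FL). We determine how much preparation can achieve for convex $L$-smooth losses on a domain of radius $D$. If the provider knows the population from which the clients are drawn, the optimal excess loss for a worst-case population is

$$\Theta\!\left(LD^2\,\frac{K^{-1+2^{-R}}}{\big(1+(R-\log_2\log_2K)_+\big)^2}\right)$$

for all $K\ge2$ and $R\ge1$, with universal constants. Three rounds thus give error of order $LD^2K^{-7/8}$. At high accuracy, preparation divides the rounds of accelerated gradient descent by $\sqrt K$. The upper bound is dimension-free and assumes no similarity between clients. The lower bound holds for arbitrary protocols with unlimited local computation and polynomial-length messages. We also find, up to a logarithmic factor, the cost of an unseen task that departs from the prepared population. Finally, we show that the complete data of exponentially many earlier participants cannot in general replace a model of the population.

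## 1 Introduction

In FL, a group of $K$ clients minimizes the average $F=\frac1K\sum_kf_k$ of their local losses by exchanging messages with a server. Each round requires synchronization across the group, so the number of rounds is a central cost. For smooth convex losses, accelerated gradient descent has error $O(LD^2/R^2)$ after $R$ rounds, whatever the size of the group. It treats each group as a new problem. A provider that serves many groups could instead do part of the work before a group arrives.

### 1.1 Backgrounds and Main Contributions

**Motivation.** Park, Han, Kim, Seo and Moon [1] formulated this possibility as *few-round learning*. They meta-train an initial model on random groups of participants and report large gains with $R=3$. Their convergence theorem concerns gradient norms during meta-training. It does not bound the loss of a new group after $R$ rounds.

**Goal and challenge.** We seek the smallest such loss over all ways of preparing and all deployment protocols. One expects a large random group to be predictable, since the fluctuations of its members should cancel. However, the same clients take part in every round. From the second round on, the model depends on their losses, and their gradients at that model are no longer independent. The usual remedy is uniform concentration, which costs a factor depending on the dimension or requires special losses.

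**Key idea.** The server keeps a posterior distribution over the loss of *each* client. Independent clients remain independent conditionally on the transcript. Their deviations from their posterior means therefore cancel in every round, however adaptively the model was chosen. The server takes an accelerated proximal step on the predicted group loss, and this step behaves as if the smoothness were $L/K$. We call this approach *posterior-assisted learning*.

**Comparison with pretraining.** Our preparation stage outputs a distribution over losses, in addition to an initial model. The distinction matters. For $R\ge K^2$, we prove that no method prepared only from sampled participants improves on $LD^2/R^2$ for every population. Knowledge of the population gives $LD^2/(KR^2)$ on the same instances.

**Main contributions.**

- We give the **optimal rate of few-round learning** with a known population, for every $K$ and $R$ (Theorems 1 and 3).
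- We give an algorithm for **unseen tasks**, whose law may be arbitrary and correlated across clients. It adapts to the unknown divergence from the prepared law, nearly optimally (Theorems 2 and 4).
- We show that **meta-training attains the $LD^2/(KR^2)$ rate** when the population lies in a known finite family (Corollary 1). Some restriction on the population is necessary (Theorem 5).

### 1.2 Related Works

**Pretraining and statistical preconditioning.** Nguyen et al. [2] study empirically how pretraining helps FL. The closest theory is statistical preconditioning [3, 4, 5], where the server holds $n$ samples from the target distribution. For least squares, Hendrikx et al. [5] reduce a condition number $\kappa$ to $\tilde O(1+\kappa/n)$. For general losses, uniform concentration gives $1+\tilde O(\kappa\sqrt{d/n})$. They remove $d$ for linear models with Lipschitz second derivatives, and they identify the dependence of the iterates on the sample as the obstacle. Our target is the loss of a fixed random group, and conditioning replaces uniform concentration.

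**Variance reduction.** Paying for gradient variance with a Bregman term is an idea from Katyusha [6]. Our weight recursion, including its $\log\log K$ initial phase, is that of Song, Jiang and Ma [7]. There, one step of the recursion takes an epoch of $\Theta(K)$ sequential updates. Here it takes one round. The accelerated step is a standard optimistic one [8, 9].

**Lower bounds.** Arjevani and Shamir [10] prove multi-round lower bounds for a restricted class of algorithms. Woodworth and Srebro [11] prove oracle lower bounds for finite sums. We borrow their use of chains with flat regions, and combine it with pointer chasing [12] on a tree. That protocols preserve independence is the classical rectangle property, and product distributions are known to make some communication problems easier [13]. To our knowledge, the rates below are new.

## 2 Proposed Posterior-Assisted Learning Algorithm

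### 2.1 Problem Setup

**Federated learning.** Let $K\ge2$. Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with an initial model $\phi\in\mathcal X$ such that $\|x-\phi\|\le D$ on $\mathcal X$. In each round the server broadcasts and all clients reply simultaneously. After $R$ rounds the server outputs $\hat x\in\mathcal X$, with error

$$\operatorname{err}(\hat x)=F(\hat x)-\min_{\mathcal X}F.$$

A *$b$-bit protocol* limits each reply to $b$ bits. Broadcasts, computation, memory and randomness are unrestricted.

**Problem formulation.** Preparation produces a product law $Q=q_1\otimes\cdots\otimes q_K$ for the losses. At deployment, $(f_1,\dots,f_K)$ has an arbitrary law $P$. We measure the novelty of the task by $I=\mathrm{KL}(P\|Q)$. The case $P=Q=q^{\otimes K}$ describes new clients from a known population $q$.

### 2.2 Meta-Training (Preparation Stage)

Any product law can serve as $Q$. To learn one, fix a finite family $\mathcal Q$ of populations with a uniform prior, and observe the losses of $N$ participants. Let $\hat q_i$ be the Bayesian predictive law after the first $i$ of them. Set

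$$\hat q=\frac1{N+1}\sum_{i=0}^N\hat q_i,\qquad Q=\hat q^{\otimes K}.\tag{1}$$

This is the progressive mixture estimator; see [14].

### 2.3 Testing (Deployment Stage)

To *query* $x$ means that each client returns $\nabla f_k(x)$, rounded to a fixed grid with Euclidean error at most $\zeta=LD/(KR^2)$. Write $\mathbb E_t$ for expectation under $Q$ given all replies received before step $t$.

The server keeps a state $(x,z,A)$ with $x,z\in\mathcal X$ and $A\ge0$. Given a weight $a>0$ and a differentiable convex model $M$, it computes

$$A^+=A+a,\quad \hat z=\arg\min_{w\in\mathcal X}\Big\{A^+M\Big(\frac{Ax+aw}{A^+}\Big)+\frac{\|w-z\|^2}2\Big\},\quad x^+=\frac{Ax+a\hat z}{A^+}.\tag{2}$$

The predicted gradient is $\bar g=\nabla M(x^+)$. If $g$ is the average reply at $x^+$, the step ends with $z^+=\operatorname{proj}_{\mathcal X}(z-ag)$.

---

**Algorithm 1** Posterior-Assisted Learning

1. Query $\phi$ and set $(x_0,z_0,A_0)=(\phi,\phi,0)$.
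2. For $t=1,\dots,R$:
   - Set $a_1=\sqrt K/(100L)$, and $a_t=\sqrt{KA_{t-1}/(100L)}$ for $t\ge2$.
   - Compute $x_t$ by (2) with $M(\cdot)=\mathbb E_t[F(\cdot)-F(\phi)]$.
   - If $t<R$, query $x_t$ and compute $z_t$.
3. Output $x_R$.

---

**Clipped predictions.** On an unseen task the posterior may be wrong. We therefore try several levels $B$ of caution in parallel: $B=K$, and each power of two with $1\le B<K$. Level $B$ uses the weight $a=\sqrt{KA/(100LB)}$.

Let $g_k^-$ be client $k$'s reply at the current point $x$, and let $g^-$ be the average of these replies. Level $K$ uses $M=\langle g^-,\cdot\rangle$. For $B<K$ and $\rho\ge2\zeta$, define

$$h_k(w)=f_k(w)-f_k(x)-\langle g_k^-,w-x\rangle,\qquad h_k^\rho(w)=\inf_y\{h_k(y)+\rho\|w-y\|\}.$$

Let $x^+(\rho)$ be the result of (2) with $M=\langle g^-,\cdot\rangle+\frac1K\sum_k\mathbb E_th_k^\rho$, and put

$$V(\rho)=\sum_k\mathbb E_t\min\big\{1,\ \|\nabla h_k(x^+(\rho))\|^2/\rho^2\big\}.$$

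Use $\rho=2\zeta$ if $V(2\zeta)\le B$. Otherwise use a solution of $V(\rho)=B$.

**Acceptance test.** A candidate with replies $g_1,\dots,g_K$ *passes* if

$$K\|g-\bar g\|\le5\Big(B\sum_k\|g_k-g_k^-\|^2\Big)^{1/2}+8K\zeta.\tag{3}$$

Level $K$ always passes, by Cauchy–Schwarz.

---

**Algorithm 2** Posterior-Assisted Learning for Unseen Tasks

1. Query $\phi$, obtaining the average reply $g$. Choose $x_0\in\arg\min_{\mathcal X}\langle g,\cdot\rangle$.
2. Query $x_0$ and set $z_0=\phi$, $A_0=1/(100L)$.
3. For $t=1,\dots,R-2$, query the candidates of all levels in one round. Complete the step with the smallest passing level, denoted $B_t$.
4. Output $x_{R-2}$.

If the replies ever have probability zero under $Q$, use only level $K$ from then on.

---

## 3 Convergence Analysis

**Assumption 1.** *Each $f_k:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth.*

**Assumption 2.** *For some $G$, $\|\nabla f_k(\phi)\|\le G$ for every $k$.*

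The constant $G$ affects only message length. A rounded gradient takes $O(d\log(dKR(1+G/LD)))$ bits. Each client sends one gradient per round in Algorithm 1, and $O(\log K)$ in Algorithm 2. Throughout, $c,C>0$ denote universal constants, and

$$\ell=\log_2\log_2K,\qquad \mathcal E(K,R)=\frac{K^{-1+2^{-R}}}{(1+(R-\ell)_+)^2}.$$

The analysis rests on three lemmas. Proofs are given in the Supplementary Material.

**Lemma 1.** *Fix $u\in\mathcal X$ and let $\Phi=A(F(x)-F(u))+\frac12\|z-u\|^2$. With $S=\sum_k\|\nabla f_k(x^+)-\nabla f_k(x)\|^2$, every step satisfies*

$$\Phi^+\le\Phi+\frac{a^2}2\|g-\bar g\|^2-\frac{AS}{2LK}+2a\zeta D.$$

**Lemma 2.** *If $s_1\ge K^{-1/2}$ and $s_{t+1}\ge s_t+\sqrt{s_t}$, then $1/(Ks_t)\le9\,\mathcal E(K,t)$ for all $t\ge1$.*

**Lemma 3.** *Under $Q$, the clients are independent given the past replies. For each level $B<K$, the required $\rho$ exists, and the candidate fails (3) with conditional probability at most $4e^{-B/8}$.*

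**Theorem 1.** *Under Assumptions 1 and 2, if $P=Q$, then Algorithm 1 satisfies*

$$\mathbb E\operatorname{err}(x_R)\le900\,LD^2\,\mathcal E(K,R).$$

**Theorem 2.** *Under Assumptions 1 and 2, for every $P$ and every $R\ge4\ell+4$, Algorithm 2 satisfies*

$$\mathbb E_P\operatorname{err}(\hat x)\le C\,\frac{LD^2}{R^2}\min\Big\{1,\frac{1+I/R}K\Big\}.$$

Algorithm 2 knows neither $P$ nor $I$. With $\kappa=LD^2/\varepsilon$, the number of rounds sufficient for error $\varepsilon$ is

$$O\Big(1+\ell+\min\big\{\sqrt\kappa,\ \sqrt{\kappa/K}+(\kappa I/K)^{1/3}\big\}\Big).$$

**Corollary 1.** *Suppose the participants and the deployed clients are i.i.d. from $q^\star$, and let $\alpha=\min_{q\in\mathcal Q}\mathrm{KL}(q^\star\|q)<\infty$. With the preparation (1), the conditions of Theorem 2 give*

$$\mathbb E\operatorname{err}(\hat x)\le C\,\frac{LD^2}{R^2}\Big(\frac1K+\frac\alpha R+\frac{\log|\mathcal Q|}{(N+1)R}\Big).$$

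If $q^\star\in\mathcal Q$, then $N\ge(K/R)\log|\mathcal Q|$ participants suffice for the rate $LD^2/(KR^2)$.

The same idea also saves a factor $\sqrt K$ without convexity. We make no optimality claim in this case.

**Proposition 1.** *Let $P=Q$, with nonnegative $L$-smooth losses on $\mathbb R^d$ and exact gradient replies. Start from $x_0=\phi$, and after querying $x_{t-1}$ let $x_t$ minimize $\mathbb E_tF(x)+\frac L{2\sqrt K}\|x-x_{t-1}\|^2$. Then*

$$\frac1R\sum_{t=1}^R\mathbb E\|\nabla F(x_t)\|^2\le\frac{4L\,\mathbb EF(\phi)}{\sqrt K\,R}.$$

## 4 Lower Bounds

Fix $K\ge2$ and $R,b\ge1$. The instances below satisfy Assumptions 1 and 2 with $\phi=0$ and $G=KLD$. The set $\mathcal X$ is a product of Euclidean balls.

**Theorem 3 (known population).** *In dimension $d\le\operatorname{poly}(K,R)\log(2b)$, there is a population $q$ on which every $R$-round $b$-bit protocol has*

$$\mathbb E_{q^{\otimes K}}\operatorname{err}(\hat x)\ge c\,LD^2\,\mathcal E(K,R).$$

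Since $d$ is logarithmic in $b$, we may take $b$ larger than any fixed polynomial in $d,K,R$. The theorem therefore covers Algorithm 1, and also protocols that send whole Hessians. Theorems 1 and 3 match for all $K$ and $R$.

**Theorem 4 (unseen tasks).** *For every $I\ge0$, in dimension $d\le\operatorname{poly}(K,R)\log(2b)$, there are $P$ and $Q=q^{\otimes K}$ with $\mathrm{KL}(P\|Q)\le I$ such that every $R$-round $b$-bit protocol, even one that knows $P$, has*

$$\mathbb E_P\operatorname{err}(\hat x)\ge c\,\frac{LD^2}{R^2}\min\Big\{1,\ \frac1K\Big(1+\frac I{R\log(KRb)}\Big)\Big\}.$$

**Theorem 5 (participants alone).** *Let $R\ge K^2$ and $N\ge0$. There is a domain of dimension $d\le\operatorname{poly}(R)\log(2b(N+1))$ with the following property. Consider any method that sees the complete losses of $N$ i.i.d. participants and then runs an $R$-round $b$-bit protocol on $K$ new clients from the same population. For some population, its expected error is at least $c\,LD^2/R^2$.*

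## 5 Conclusion

For smooth convex losses, the optimal error of few-round learning with a known population is $\Theta(LD^2\mathcal E(K,R))$. The gain comes from predicting each client conditionally on its earlier replies, and it degrades gradually on unseen tasks. These results concern communication. The server must see individual replies and compute posterior expectations, which may be expensive. Whether the same rates are attainable under secure aggregation remains open.

# Supplementary Material

## A Proof of Lemmas

### A.1 Proof of Lemma 1

Convexity and smoothness of each $f_k$ give

$$F(x^+)-F(x)\le\langle\nabla F(x^+),x^+-x\rangle-\frac S{2LK}.$$

Also $F(x^+)-F(u)\le\langle\nabla F(x^+),x^+-u\rangle$. Add these inequalities with weights $A$ and $a$. Since $A(x^+-x)+a(x^+-u)=a(\hat z-u)$,

$$A^+(F(x^+)-F(u))-A(F(x)-F(u))\le a\langle g,\hat z-u\rangle+2a\zeta D-\frac{AS}{2LK}.$$

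The optimality condition in (2) is $\hat z=\operatorname{proj}_{\mathcal X}(z-a\bar g)$. The two projection inequalities and Young's inequality give

$$\begin{aligned}2a\langle g,z^+-u\rangle&\le\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2,\\2a\langle\bar g,\hat z-z^+\rangle&\le\|z^+-z\|^2-\|\hat z-z^+\|^2,\\2a\langle g-\bar g,\hat z-z^+\rangle&\le a^2\|g-\bar g\|^2+\|\hat z-z^+\|^2.\end{aligned}$$

The left sides sum to $2a\langle g,\hat z-u\rangle$, which proves the lemma. ∎

### A.2 Proof of Lemma 2

From $s_{t+1}\ge\sqrt{s_t}$ we get $s_t\ge K^{-2^{-t}}$. This proves the claim for $t\le\ell$. Let $t_0=\max\{1,\lceil\ell\rceil\}\le\ell+1$, so that $s_{t_0}\ge1/2$. For $s\ge1/2$ we have $\sqrt{s+\sqrt s}\ge\sqrt s+1/3$. Hence $\sqrt{s_t}\ge(t-t_0+2)/3\ge(1+t-\ell)/3$ for $t\ge t_0$. ∎

### A.3 Proof of Lemma 3

**Independence.** A transcript determines all query points. The event that it occurs is an intersection of $K$ events, the $k$th depending only on $f_k$. Conditioning on it preserves the product form of $Q$.

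**Existence of $\rho$.** We have $h_k(x)=0$ and $h_k(y)\ge-\zeta\|y-x\|$. So for $\rho\ge\zeta$, the function $h_k^\rho$ is finite, convex and $\rho$-Lipschitz, and it vanishes at $x$. It is concave in $\rho$. Thus $M$ is jointly continuous in its argument and in $\rho\ge2\zeta$. The minimizer in (2) is unique, so $x^+(\rho)$ and $V(\rho)$ are continuous. Since $\|\nabla h_k\|\le2LD+\zeta$ on $\mathcal X$, we have $V(\rho)\to0$ as $\rho\to\infty$. The intermediate value theorem applies.

**Clipping.** By conjugacy, $h_k^\rho(w)=\max_{\|v\|\le\rho}\{\langle v,w\rangle-h_k^*(v)\}$. As $h_k^*$ is strongly convex, the maximizer is unique and equals $\nabla h_k^\rho(w)$. It equals the unconstrained maximizer $\nabla h_k(w)$ if that lies in the ball. Otherwise it has norm $\rho$.

**Concentration.** Put $\Delta_k=\nabla h_k(x^+)$, $Z_k=\nabla h_k^\rho(x^+)$ and $Y_k=\|Z_k\|^2/\rho^2\in[0,1]$. Then $\sum_k\mathbb E_tY_k=V(\rho)\le B$.

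We use the following consequence of [15, Theorem 3.4]. If $X_k$ are independent centered vectors with $\|X_k\|\le a$ and $\sum\mathbb E\|X_k\|^2\le\sigma^2$, then

$$\Pr\Big[\Big\|\sum X_k\Big\|\ge r\Big]\le2\exp\Big(-\frac{r^2}{2\sigma^2+2ar/3}\Big).$$

This bound and the Chernoff bounds show that, outside an event of probability $2e^{-0.3B}+e^{-B/3}+e^{-B/8}\le4e^{-B/8}$,

$$\Big\|\sum_k(Z_k-\mathbb E_tZ_k)\Big\|\le B\rho,\qquad\sum_kY_k\le2B,\qquad\sum_kY_k\ge B/2\ \text{ if }\rho>2\zeta.$$

Let $U=\sum_k\|\Delta_k\|^2\ge\rho^2\sum_kY_k$. At most $2B$ clients have $Z_k\ne\Delta_k$, so $\|\sum_k(\Delta_k-Z_k)\|\le2\sqrt{2BU}$. Whether or not $\rho=2\zeta$, we also have $B\rho\le\sqrt{2BU}+2B\zeta$. Therefore

$$K\|\nabla F(x^+)-\bar g\|=\Big\|\sum_k(\Delta_k-\mathbb E_tZ_k)\Big\|\le3\sqrt{2BU}+2B\zeta.$$

Rounding changes the left side by at most $K\zeta$, and $\sqrt U$ by at most $\sqrt K\zeta$. Since $B<K$, (3) follows. ∎

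## B Proof of Theorem 1

**Step 1: Rounding errors.** Put $s_t=100LA_t/K$. A step at level $B$ adds $\sqrt{s_{t-1}/B}$ to $s_{t-1}$, and so adds at most $1/2$ to its square root. Algorithm 1 has $s_1=K^{-1/2}$ and then uses the weights of level 1. Algorithm 2 has $s_0=1/K$. In both, $s_t\le R^2$, so $\zeta\sum_ta_t\le D/100$. Consequently

$$\sum_t\big(264a_t^2\zeta^2+2a_t\zeta D\big)\le D^2/20.\tag{4}$$

**Step 2: Bounding the prediction error.** The point $x_t$ and the previous replies $g_k^-$ are determined by the past, and $\bar g=\mathbb E_t\nabla F(x_t)$. By conditional independence,

$$\mathbb E_t\|\nabla F(x_t)-\bar g\|^2\le\frac1{K^2}\sum_k\mathbb E_t\|\nabla f_k(x_t)-g_k^-\|^2\le\frac{2\,\mathbb E_tS}{K^2}+\frac{2\zeta^2}K.$$

Thus $\mathbb E_t\|g-\bar g\|^2\le4\,\mathbb E_tS/K^2+4\zeta^2$. For $t=R$, the quantities $g$ and $z_R$ are defined only for the analysis.

**Step 3: Summation.** For $t\ge2$, we have $2a_t^2/K^2\le A_{t-1}/(2LK)$. So the terms involving $S$ in Lemma 1 have a nonpositive sum in expectation. For $t=1$, the bound $S\le KL^2D^2$ shows that they contribute at most $D^2/5000$.

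Lemma 1 holds pathwise, so we may take $u$ to minimize $F$. With $\Phi_0\le D^2/2$ and (4), we obtain $A_R\,\mathbb E\operatorname{err}(x_R)\le D^2$. Now apply Lemma 2. ∎

## C Proofs of Theorem 2, Corollary 1 and Proposition 1

### C.1 Proof of Theorem 2

Let $T=R-2$ and $\bar B=\frac1T\sum_tB_t\le K$.

**Step 1: A pathwise bound.** The choice of $x_0$ gives $\operatorname{err}(x_0)\le LD^2/2+2\zeta D$, so $\Phi_0\le0.53D^2$. Since $\sum_k\|g_k-g_k^-\|^2\le2S+8K\zeta^2$, a passing candidate satisfies

$$\|g-\bar g\|^2\le100BS/K^2+528\zeta^2.$$

The terms involving $S$ in Lemma 1 then cancel. By (4), for every realization of the losses,

$$\operatorname{err}(x_T)\le D^2/A_T=100LD^2/(Ks_T).$$

**Step 2: Growth of the weights.** At least $\lceil T/2\rceil$ steps have $B_t\le2\bar B$. The sequence $2\bar Bs_t$ is increasing and starts above $1/K$. In each of these steps it grows by at least its square root. Lemma 2 gives

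$$\operatorname{err}(x_T)\le1800\,\bar B\,LD^2\,\mathcal E(K,\lceil T/2\rceil)\le C\,\bar B\,\frac{LD^2}{KR^2}.$$

The last inequality uses $\lceil T/2\rceil\ge\ell$ and $1+\lceil T/2\rceil-\ell\ge R/4$.

**Step 3: Change of measure.** A level above 1 is selected only if the preceding level $B$ fails, and it is at most $2B$. By Lemma 3,

$$\mathbb E_te^{B_t/32}\le e^{1/32}+4\sum_{j\ge0}e^{-2^j/16}<e^3.$$

Hence $W=\sum_tB_t/32$ satisfies $\mathbb E_Qe^W\le e^{3T}$. The Donsker–Varadhan inequality $\mathbb E_PW\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^W$ gives $\mathbb E_P\bar B\le96+32I/T$. Insert this and $\bar B\le K$ into Step 2. ∎

### C.2 Proof of Corollary 1

By the chain rule,

$$\sum_{i=0}^N\mathbb E\,\mathrm{KL}(q^\star\|\hat q_i)=\mathrm{KL}\Big((q^\star)^{\otimes(N+1)}\,\Big\|\,\frac1{|\mathcal Q|}\sum_{q\in\mathcal Q}q^{\otimes(N+1)}\Big)\le(N+1)\alpha+\log|\mathcal Q|.$$

Convexity gives $\mathbb E\,\mathrm{KL}(q^\star\|\hat q)\le\alpha+\log|\mathcal Q|/(N+1)$. Apply Theorem 2 conditionally on the participants, with $I=K\,\mathrm{KL}(q^\star\|\hat q)$. ∎

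### C.3 Proof of Proposition 1

Let $\delta_t=\|x_t-x_{t-1}\|$. Comparing $x_t$ with $x_{t-1}$ in the minimization gives $\frac L{2\sqrt K}\mathbb E\delta_t^2\le\mathbb E[F(x_{t-1})-F(x_t)]$. By optimality, the conditional mean of $\nabla F(x_t)$ has squared norm $L^2\delta_t^2/K$. By conditional independence and smoothness, its conditional variance is at most $L^2\delta_t^2/K$. Thus $\mathbb E\|\nabla F(x_t)\|^2\le\frac{4L}{\sqrt K}\mathbb E[F(x_{t-1})-F(x_t)]$. Sum over $t$ and use $F\ge0$. ∎

## D Tools for the Lower Bounds

From now on let

$$T=R+1,\qquad\eta=\frac D{8K(R+2)^2},\qquad\omega=\frac\eta{2D}<\frac1{32}.$$

A *codebook* is a set of unit vectors whose pairwise inner products have absolute value at most $\omega$. Random sign vectors give a codebook $e_1,\dots,e_n$ in dimension $O(\omega^{-2}\log n)$. A model $x$ will consist of blocks, each lying in a copy of this space.

### D.1 Links

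A *table* is a map $\pi:[n]\to[n]\cup\{\bot\}$. Its *link* is the following function of two blocks:

$$\psi_\pi(a,a')=\frac L4\operatorname{dist}^2\big((a,a'),\mathcal C_\pi\big),$$

$$\mathcal C_\pi=\{(a,a'):\langle e_u,a\rangle-\langle e_{\pi(u)},a'\rangle\le\eta\ \text{ whenever }\pi(u)\ne\bot\}.$$

A link is convex, nonnegative and $L/2$-smooth, and it vanishes at the origin. A sum of links is $L$-smooth if each block appears at most twice. If $\pi(v)=v'$, then

$$\psi_\pi(a,a')\ge\frac L8\big(\langle e_v,a\rangle-\langle e_{v'},a'\rangle-\eta\big)_+^2.\tag{5}$$

Consider a point $(\gamma e_v,\gamma'e_{v'})$ with $\gamma,\gamma'\in[0,D]$. It satisfies every constraint with $u\ne v$, because $2\omega D=\eta$. So the link vanishes there if $\pi(v)=\bot$. If $\pi(v)=v'$, projecting onto the constraint for $v$ gives a point of the same form. Hence (5) is an equality at such points.

### D.2 A hidden path

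Let $\nu$ be the law on $[n]\cup\{\bot\}$ with mass $p/n$ on each element of $[n]$. Let $v_0=1$, and let $v_1,\dots,v_T$ be independent and uniform on $[n]$. Fix sets of *holders* $H_0,\dots,H_{T-1}\subseteq[K]$, with consecutive sets disjoint.

Given $v$, client $k$ has a table $\pi_{k,j}$ for each layer $0\le j<T$. All entries are independent with law $\nu$, except that we *plant* $\pi_{k,j}(v_j)=v_{j+1}$ for $k\in H_j$. Put

$$\theta=\frac1{100KR},\qquad\Lambda=R\big(b+1+\log(1/\theta)\big),\qquad n=\Big\lceil\frac{2\Lambda}{p\theta^3}\Big\rceil.$$

**Lemma 4.** *Any vector $a$ output by an $R$-round $b$-bit protocol on these inputs satisfies*

$$\Pr\big[\langle e_{v_T},a\rangle>\|a\|/4\big]\le1/25.$$

*Proof.* Fix all coins of the protocol.

**Step 1: A reference process.** Given $v$, the *stage-$t$ law* plants only the layers $j<t$. For a transcript $\xi$, let $w_k^t(\xi)$ be the stage-$t$ probability that client $k$'s input produces its replies in $\xi$, when it is shown the preceding rounds of $\xi$. The true probability of a full transcript given $v$ is $\prod_kw_k^{R+1}(\xi)$.

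In the reference process, $v$ has the same law. Client $k$ draws its round-$t$ reply with probability $w_k^t(\xi_{\le t})/w_k^t(\xi_{<t})$, independently of the other clients. It sends a default reply if the denominator is zero. In this process the first $t$ rounds depend on $v$ only through $v_0,\dots,v_t$. By telescoping, the ratio of true to reference probability is

$$\prod_{t=1}^R\prod_k\lambda_{k,t},\qquad\lambda_{k,t}=\frac{w_k^{t+1}(\xi_{\le t})}{w_k^t(\xi_{\le t})},$$

whenever all these factors are positive.

**Step 2: Failures are rare.** Declare a failure if a reply has conditional reference probability below $\theta2^{-b}$, or if some $\lambda_{k,t}<1-\theta$. Within a round, check the replies first. Each reply fails with probability at most $\theta$. If no failure precedes the check of $\lambda_{k,t}$, then

$$w_k^t(\xi_{\le t})\ge(\theta2^{-b})^t(1-\theta)^{t-1}\ge e^{-\Lambda}.\tag{6}$$

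For $k\notin H_t$ we have $\lambda_{k,t}=1$. For $k\in H_t$, let $\mu$ be the stage-$t$ law of its input conditioned on its replies through round $t$. Then

$$\lambda_{k,t}=\frac{\mu[\pi_{k,t}(v_t)=v_{t+1}]}{p/n}.$$

Since $k\notin H_{t-1}$, its stage-$t$ law involves only $v_0,\dots,v_{t-1}$. So in the reference process, the uniform pair $(v_t,v_{t+1})$ is independent of $(\mu,w_k^t(\xi_{\le t}))$.

When (6) holds, $\mu$ has divergence at most $\Lambda$ from the stage-$t$ law. That law is a product over entries. Hence the marginals $\mu_u$ of $\pi_{k,t}(u)$ satisfy $\sum_u\mathrm{KL}(\mu_u\|\nu)\le\Lambda$.

The function $r\log r-r+1$ is nonnegative, and it is at least $(1-r)^2/2$ on $[0,1]$. So each pair $(u,u')\in[n]^2$ with $\mu_u(u')<(1-\theta)p/n$ contributes at least $p\theta^2/(2n)$ to this sum. The fraction of such pairs is at most $2\Lambda/(np\theta^2)\le\theta$. Summing over the possible first failures, the reference probability of any failure is at most $2KR\theta=0.02$.

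**Step 3: Conclusion.** Without a failure, the likelihood ratio is at least $(1-\theta)^{KR}\ge0.99$. The two laws of $(v,\xi)$ are therefore within $0.03$ in total variation.

If $i\ge1$ codewords satisfy $\langle e_u,a\rangle>\|a\|/4$, summing them gives $i/4<\sqrt{i+i^2/32}$, so $i<32$. In the reference process $v_T$ is independent of $a$. The probability in the lemma is thus at most $0.03+32/n\le1/25$. ∎

If $p=1$ and each layer has one holder, the planted law is that of independent uniform tables, with $v$ obtained by following the holders' pointers.

## E Proof of Theorem 3

The instance is a tree of links. Each level pulls the next one to the boundary of its ball, in directions that can be discovered only one level per round.

**Step 1: The population.** Let $r$ be the largest $j\in\{1,\dots,R\}$ with $K^{2^{-j}}\ge80$, or $r=0$ if there is none. Put $h=R-r$ and $\mu_j=K^{2^{1-j}}/64$ for $1\le j\le r$. Then $\mu_j\ge100$, and $\sqrt{\mu_j}=8\mu_{j+1}$ for $j<r$.

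The blocks $x_\beta$ are indexed by the nodes of a tree with levels $0,\dots,R$. A node at level $j-1$ has $\lceil\mu_j^3\rceil$ labeled children if $j\le r$, and one child otherwise. There are at most $(R+1)K^6$ blocks. The set $\mathcal X$ bounds the joint norm of level $j$ by $D_j$, where

$$D_r^2=\frac{D^2}{h+2},\qquad D_j^2=2^{j-r}D_r^2\ \ (j<r),\qquad D_{r+i}=\Big(1-\frac i{2h}\Big)D_r\ \ (1\le i\le h).$$

Thus $\sum_jD_j^2\le D^2$. Each client independently draws one of the following types. Every link has an independent uniform table ($p=1$) and takes the parent block as its first argument.

- With probability $\mu_j/K$, it has type $j\in\{1,\dots,r\}$. It picks a uniform label and holds all links into level-$j$ nodes with that label.
- With probability $1/K$, it is *odd* and holds all links into odd levels above $r$.
- With probability $1/K$, it is *even* and holds all links into even levels above $r$. It also holds the term $-KLD\langle e_v,x_{\rm root}\rangle$ for a uniform $v\in[n]$.
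- Otherwise it holds nothing.

A client's loss is the sum of the terms it holds.

**Step 2: A typical group.** There is exactly one odd and one even client with probability $(1-1/K)(1-2/K)^{K-2}\ge e^{-2}/2$. Let $m_j$ be the number of type-$j$ clients. By Chebyshev's inequality, $|m_j-\mu_j|>\mu_j/2$ with probability at most $4/\mu_j$. Two of these clients share a label with probability at most $1/\mu_j$.

Since $\sum_j5/\mu_j<0.051$, with probability at least $0.01$ there is one client of each parity and none of these bad events occurs. The error is always nonnegative, so we may condition on such types and labels. Set $m_j=1$ for $j>r$.

Call a node *active* if held links connect it to the root. Level $j$ has $N_j=m_1\cdots m_j\le K^2$ active nodes. Following the tables from the root pointer $v$ assigns a pointer $v_\beta$ to each active node. Define

$$y_\beta=\langle e_{v_\beta},x_\beta\rangle,\qquad\gamma_j=D_j/\sqrt{N_j},\qquad\tau_j=\gamma_{j-1}-\gamma_j-\eta.$$

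Let $x^\star_\beta=\gamma_je_{v_\beta}$ on active nodes of level $j$, and $x^\star_\beta=0$ elsewhere. Then $x^\star\in\mathcal X$. By Section D.1,

$$F(x)\ge\frac L{4K}\,\Psi(y),\qquad\Psi(y)=-4KD\,y_{\rm root}+\frac12\sum_{\text{active edges }\beta\to\beta'}(y_\beta-y_{\beta'}-\eta)_+^2,$$

with equality at $x^\star$.

**Step 3: Balancing the forces.** We claim that every $\tau_j$ is positive and that

$$\tau_j\ge m_{j+1}\tau_{j+1}\qquad(1\le j<R).\tag{7}$$

Since $\gamma_r\ge D/(K\sqrt{R+2})$, we have $\eta\le\gamma_r/(4R)$. For $j>r$, all $\tau_j$ equal $\gamma_r/(2h)-\eta\ge\gamma_r/(4h)$.

For $j\le r$, we have $\gamma_{j-1}/\gamma_j=\sqrt{m_j/2}\ge\sqrt{\mu_j}/2$. The last quantity equals $4\mu_{j+1}$ if $j<r$, and is at least 5 if $j=r$. So $\tau_j>0$. If also $j<R$, the ratio is at least $m_{j+1}+2$, which gives $\tau_j\ge m_{j+1}\gamma_j\ge m_{j+1}\tau_{j+1}$. This proves the claim.

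At the point corresponding to $x^\star$, the partial derivatives of $\Psi$ are constant on each level. They equal $-4KD+m_1\tau_1$ at the root, $-\tau_j+m_{j+1}\tau_{j+1}$ on inner levels, and $-\tau_R$ at the leaves. All are nonpositive.

By Cauchy–Schwarz, the $y_\beta$ of level $j$ sum to at most $N_j\gamma_j$ on $\mathcal X$. Thus every level contributes a nonnegative amount to the tangent inequality for $\Psi$. Keeping only the leaves gives

$$F(x)-F(x^\star)\ge\frac{L\tau_R}{4K}\Big(N_R\gamma_R-\sum_{\text{active leaves}}y_\beta\Big).\tag{8}$$

**Step 4: The leaves stay hidden.** Fix an active leaf $\beta$ and condition on all tables off its path. Regard the root pointer as layer 0, and the $R$ tables on the path as layers $1,\dots,R$. Each layer has one holder, and consecutive holders differ. Lemma 4 applies, with the remaining entries of that lemma unused and with $v_T=v_\beta$. For the output $\hat x$, Cauchy–Schwarz gives

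$$\mathbb Ey_\beta\le\Big(\frac14+\frac15\Big)\big(\mathbb E\|\hat x_\beta\|^2\big)^{1/2}.$$

Summing over the active leaves, $\mathbb E\sum y_\beta\le\frac12\sqrt{N_R}D_R=\frac12N_R\gamma_R$. By (8), the expected error is at least $L\tau_RN_R\gamma_R/(8K)$.

**Step 5: Final stage.** If $h=0$, then $\tau_R\ge(\sqrt{\mu_R}/2-2)\gamma_R\ge\gamma_RK^{2^{-R}}/32$ and $N_R\gamma_R^2=D^2/2$. The error is at least $cLD^2K^{-1+2^{-R}}$.

If $h\ge1$, then $\tau_RN_R\gamma_R\ge D^2/(8h(h+2))$. In this case $K^{2^{-(r+1)}}<80$, so $K^{2^{-R}}<80$ and $\ell<r+4$. Hence $h\le4(1+(R-\ell)_+)$.

In both cases the error is at least $cLD^2\mathcal E(K,R)$. ∎

## F Proofs of Theorems 4 and 5

Both proofs use a chain of blocks $x_0,\dots,x_T$ and the value $\gamma=D/(4\sqrt{T+1})$. Note that $T\eta\le\gamma/4$. In each we exhibit $x^\star\in\mathcal X$, affine functions $y_j$ of $x$, and a fraction $\sigma\le1$ such that on $\mathcal X$,

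$$F(x)-F(x^\star)\ge\frac{\sigma L}8\Big[(\gamma-y_0)^2+\sum_{j<T}(y_j-y_{j+1}-\eta)_+^2\Big].\tag{9}$$

If $y_T\le\gamma/4$, Cauchy–Schwarz bounds the right side below by

$$\frac{\sigma L}8\cdot\frac{(\gamma-y_T-T\eta)^2}{T+1}\ge\frac{\sigma LD^2}{512(R+2)^2}.\tag{10}$$

### F.1 Proof of Theorem 4

Let $p=1/(100KT)$, so that $\log(n/p)=O(\log(KRb))$. Put

$$m=\min\Big\{\lfloor K/2\rfloor,\ \Big\lfloor\frac I{T\log(n/p)}\Big\rfloor\Big\}.$$

If $m=0$, Theorem 3 suffices, because $\mathcal E(K,R)\ge1/(K(R+1)^2)$. Assume $m\ge1$.

Give each block radius $\gamma$. Client $k$ has the loss

$$f_k(x)=-LD\langle e_1,x_0\rangle+\sum_{j<T}\psi_{\pi_{k,j}}(x_j,x_{j+1}).$$

Under $Q$, all table entries are independent with law $\nu$. Under $P$, plant a path as in Section D.2. Clients $1,\dots,m$ hold the even layers, and clients $m+1,\dots,2m$ hold the odd layers. Given the path, the divergence between the two laws of the tables is $Tm\log(n/p)\le I$. Convexity and data processing give $\mathrm{KL}(P\|Q)\le I$.

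Let $x_j^\star=\gamma e_{v_j}$ and $y_j=\langle e_{v_j},x_j\rangle$. With probability at least $0.99$, we have $\pi_{k,j}(v_j)=\bot$ for all $j$ and all $k\notin H_j$. Then every link vanishes at $x^\star$. Inequality (5) and the bound $0\le\gamma-y_0\le D$ give (9) with $\sigma=m/K$.

By Lemma 4, the output has $y_T\le\gamma/4$ with probability at least $0.96$. So (10) bounds the error with probability at least $0.95$. ∎

### F.2 Proof of Theorem 5

We give every possible group its own hidden path, which matters only when that exact group meets.

**Step 1: The population.** Let $N'=100K(N+K)$, and let $J$ range over the $K$-subsets of $[N']$. Take $p=1$. Use a codebook with vectors $e_s$ for $s\in[N']$ and $e_{J,u}$ for $u\in[n]$. The logarithm of its size is $O(K\log N'+\log n)$, which gives the stated dimension.

Let $\bar e_J$ be the normalization of $\sum_{s\in J}e_s$. Since $K^2\omega\le1/8$, distinct sets satisfy

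$$\langle\bar e_J,\bar e_{J'}\rangle\le\frac{K-1+1/8}{K-1/8}\le1-\frac1{2K}.\tag{11}$$

Block $x_0$ has radius $D/2$, and the other blocks have radius $\gamma$. Since $R\ge K^2$, we have $\gamma\le D/(4K)$.

Draw an independent uniform path $v^J_1,\dots,v^J_T$ for every $J$. These paths define the population. A client draws a uniform identifier $s\in[N']$. Its loss is $-KLD\langle e_s,x_0\rangle$ plus one link for each layer $j<T$ with $j\equiv s\pmod2$. As before, a link is $L/4$ times the squared distance to a polyhedron. For each $J\ni s$, the polyhedron has the constraints

$$\begin{aligned}\langle\bar e_J,x_0\rangle-(D/2-\gamma)-\langle e_{J,v_1^J},x_1\rangle&\le\eta&&(j=0),\\\langle e_{J,u},x_j\rangle-\langle e_{J,\pi_j^J(u)},x_{j+1}\rangle&\le\eta\quad\text{for all }u\in[n]&&(j\ge1).\end{aligned}$$

The client draws its own uniform tables $\pi_j^J$, subject to $\pi_j^J(v_j^J)=v_{j+1}^J$. Given the paths, the clients are i.i.d.

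**Step 2: The deployed group.** With probability at least $0.99$, the group's identifiers are distinct and differ from those of all participants. With probability at least $1/2$, each parity occurs at least $K/4$ times. This follows from Chebyshev's inequality for $K\ge8$ and by direct calculation for smaller $K$. Condition on identifiers with both properties, and let $J$ be the group's set of identifiers.

Put $x_0^\star=(D/2)\bar e_J$ and $x_j^\star=\gamma e_{J,v_j^J}$ for $j\ge1$. All links vanish at $x^\star$. For the layer-0 constraints with $J'\ne J$, this follows from (11) and $\gamma\le D/(4K)$. The constraints on the path of $J$ have left side zero, and the others hold as in Section D.1.

Set $y_0=\langle\bar e_J,x_0\rangle-(D/2-\gamma)$ and $y_j=\langle e_{J,v_j^J},x_j\rangle$ for $j\ge1$. The linear terms contribute at least $LD(\gamma-y_0)$ to $F(x)-F(x^\star)$, and $0\le\gamma-y_0\le D$. Bounding each link by its constraint on the path, as in (5), gives (9) with $\sigma=1/4$.

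**Step 3: Final stage.** No participant has an identifier in $J$. So the participants' losses, and the group's data for sets $J'\ne J$, are independent of $v^J$ and of the group's tables for $J$. Condition on the former. Lemma 4 then applies with the two parity classes as holders, and (10) gives expected error at least $cLD^2/R^2$.

This bound holds on average over the paths. It therefore holds for some fixed choice of paths, that is, for some population. ∎
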